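\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pos}[1]{\blacklozenge_{#1}}
\newcommand{\nec}[1]{\blacksquare_{#1}}
\newcommand{\dm}{\langle m\rangle}
\newcommand{\out}{\mathit{out}}
\newcommand{\ax}[1]{\textup{(}\textit{#1}\textup{)}}

\title{A Short Completeness Proof for the Logic of Social Choice
Functions, with Three Axioms Amended}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of soundness and completeness for the logic of
social choice functions of Troquard, van der Hoek and Wooldridge. Three
of its axioms are invalid as printed, and we add the provisos that they
need. The proof covers the whole language, true preferences included,
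over any finite nonempty sets of agents and outcomes. It builds no
canonical model. We derive two equivalences from one elementary modal
law, and use them to read the required model off a single maximally
consistent set. The argument also shows that two of the axioms are
redundant.
\end{abstract}

\section{Introduction}

A \emph{social choice function} turns the preferences reported by a
group of agents into one outcome. Since the reports need not be sincere,
reasoning about such a function involves both what the agents can bring
about and what they really want. Troquard, van der Hoek and
Wooldridge~\cite{THW} designed a modal logic with operators for each of
these. Their main theorem \cite[Theorem~2]{THW} states that their
axiomatization is sound and complete.

The purpose of this paper is to prove that result more simply. The
original proof introduces a second, Kripke-style semantics and forms the
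canonical model. It restricts that model to a cluster of maximally
consistent sets, transfers the truth lemma to the cluster, puts the
cluster in bijection with the preference profiles, and identifies the
canonical relation of each agent. Finally it recovers the true
preferences. We keep only this last step. The others give way to two
derivable equivalences,
\[
\Diamond_C\beta_u \leftrightarrow \bigwedge_{j\notin C}\beta^j_u
\qquad\text{and}\qquad
\dm(\beta_u\land\varphi)\leftrightarrow
\dm\beta_u\land\Box_N(\beta_u\to\varphi).
\]
Here $\beta^j_u$ is the ballot of agent $j$ in the profile $u$, $\beta_u$
is the conjunction of these ballots, and $\dm$ is any diamond of the
language. Both equivalences hold for the same reason: a conjunct whose
truth value a modality cannot change may be moved out of its scope.

One point about the statement has to be made first. Taken literally, the
soundness half of \cite[Theorem~2]{THW} is false, because three axioms
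have invalid instances. For example, the antisymmetry axiom forbids an
agent to find a profile as good as itself. We therefore weaken these
three axioms, leaving the language and the models as they are. As
in~\cite{THW}, the modalities are understood to be normal. Weakening
axioms can only make completeness harder, so the completeness half of
the original statement follows from ours.

Several ingredients come from earlier work. That ballots behave as
nominals is observed in \cite[Remark~3]{THW}. Names combined with a
universal modality were studied by Gargov and Goranko~\cite{GG}, and
extracting a named model from one maximally consistent set is the Henkin
method of hybrid logic \cite[Section~7.3]{BRV}. In our setting the
ballots already name every state, so that method needs neither fresh
names nor extra rules. The first equivalence is an analogue of the
elimination of coalition operators in the Coalition Logic of
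Propositional Control~\cite{HW}; see also the reduction to a global
modality in~\cite{GLS}. Among later work, Cin\'a and Endriss~\cite{CE}
derive classical impossibility theorems in a fragment without true
preferences, and Alpay and Ba\c{s}aran~\cite{AB} use a canonical model to
axiomatize changes of reports over abstract frames. We know of no earlier
completeness proof for the whole language other than that of~\cite{THW}.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:logic}
presents the logic and states the theorem.
Section~\ref{sec:applications} draws some consequences, and
Section~\ref{sec:discussion} closes the discussion. The full proof is in
the Appendix. It assumes only propositional logic, Lindenbaum's lemma and
elementary reasoning in the modal systems K and S5.

\section{Background}\label{sec:background}

Throughout, $N=\{1,\dots,n\}$ is a finite nonempty set of agents and $K$
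is a finite nonempty set of outcomes. A \emph{coalition} is a subset of
$N$. We write $L(K)$ for the set of linear orders on $K$. In keeping
with~\cite{THW}, orders are reflexive: $x<_i y$ says that $y$ is at least
as good as $x$ for agent $i$.

\begin{definition}[States]
A \emph{state} is a profile $v=(v_1,\dots,v_n)$ of reported orders, and
$S=L(K)^N$ is the set of states. We write $v\sim_C u$ when $v_j=u_j$ for
all $j\notin C$. A \emph{social choice function} is a map from $S$ to
$K$.
\end{definition}

A box is \emph{normal} if it satisfies axiom K and necessitation, and its
diamond satisfies $\Diamond\varphi\leftrightarrow\neg\Box\neg\varphi$. A
set of formulae is \emph{consistent} if no finite conjunction of its
members has a derivable negation. Lindenbaum's lemma says that every
consistent set extends to a maximally consistent one~\cite{BRV,Chellas}.

\section{A logic of social choice functions}\label{sec:logic}

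The definitions in this section are those of~\cite{THW}, in lighter
notation, apart from the amendments in Section~\ref{sec:ax}.

\subsection{Semantics}

For $i\in N$ and $x,y\in K$, the \emph{controlled atom} $p^i_{x>y}$ says
that $i$ reports $x$ to be at least as good as $y$. With $p$ ranging over
controlled atoms and $C$ over coalitions, the formulae are
\[
\varphi::=\top\mid p\mid x\mid\neg\varphi\mid\varphi\lor\varphi
\mid\Diamond_C\varphi\mid\pos{i}\varphi .
\]
We put $\Box_C=\neg\Diamond_C\neg$ and $\nec{i}=\neg\pos{i}\neg$, and
write $i$ for $\{i\}$ in subscripts.

\begin{definition}[Models and truth]\label{def:truth}
A \emph{model of social choice functions} is a tuple
$M=\langle N,K,\out,(<_i)\rangle$, where $\out:S\to K$ and each
${<_i}\in L(K)$ is the true preference of $i$. The Boolean connectives
are classical, and
\begin{center}
\begin{tabular}{lcl}
$M,v\models p^i_{x>y}$ & iff & $v_i$ ranks $x$ at least as high as $y$,\\
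$M,v\models x$ & iff & $\out(v)=x$,\\
$M,v\models\Diamond_C\varphi$ & iff &
  $M,u\models\varphi$ for some $u$ with $v\sim_C u$,\\
$M,v\models\pos{i}\varphi$ & iff &
  $M,u\models\varphi$ for some $u$ with $\out(v)<_i\out(u)$.
\end{tabular}
\end{center}
A formula is \emph{valid} if it holds at all states of all models over
$N$ and $K$.
\end{definition}

\subsection{Ballots and true preferences}

\begin{definition}[Ballot]
If $v_i$ lists the outcomes as $x_1,\dots,x_{|K|}$, best first, then
\[
\beta^i_v\triangleq\bigwedge_{1\le k<|K|}p^i_{x_k>x_{k+1}},\qquad
\beta_v\triangleq\bigwedge_{i\in N}\beta^i_v,\qquad
@_v\varphi\triangleq\Box_N(\beta_v\to\varphi).
\]
\end{definition}

Empty conjunctions are $\top$. The formula $\beta_v$ holds at $v$ and
nowhere else, so $@_v\varphi$ says that $\varphi$ holds at $v$. The
formula
\[
x\blacktriangleleft_i y\triangleq
\Box_N\bigvee_{w\in S}
\Bigl(\beta_w\land\bigl(y\to\Box_N(x\to\pos{i}\beta_w)\bigr)\Bigr)
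\]
says that $i$ finds every state with outcome $y$ at least as good as
every state with outcome $x$.

\subsection{Axiomatics}\label{sec:ax}

The system $\Lambda$ is given in Figure~\ref{fig:ax}. We write
$\Lambda^-$ for $\Lambda$ without \ax{confl} and \ax{comp-At$^*$}.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|ll|}
\hline
\multicolumn{2}{|l|}{\textbf{Constraints of control}}\\
\ax{refl} & $p^i_{x>x}$\\
\ax{antisym-total} & $p^i_{x>y}\leftrightarrow\neg p^i_{y>x}$, for $x\ne y$\\
\ax{trans} & $p^i_{x>y}\land p^i_{y>z}\to p^i_{x>z}$\\
\multicolumn{2}{|l|}{\textbf{Propositional control}}\\
\ax{Prop} & all instances of propositional tautologies\\
\ax{K(i)} & $\Box_i(\varphi\to\psi)\to(\Box_i\varphi\to\Box_i\psi)$\\
\ax{T(i)} & $\Box_i\varphi\to\varphi$\\
\ax{B(i)} & $\varphi\to\Box_i\Diamond_i\varphi$\\
\ax{comp$\cup$} &
  $\Box_{C_1}\Box_{C_2}\varphi\leftrightarrow\Box_{C_1\cup C_2}\varphi$\\
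\ax{confl} & $\Diamond_i\Box_j\varphi\to\Box_j\Diamond_i\varphi$\\
\ax{empty} & $\Box_\emptyset\varphi\leftrightarrow\varphi$\\
\ax{exclu} & $\Diamond_i p\land\Diamond_i\neg p\to
  \Box_j p\lor\Box_j\neg p$, for $j\ne i$\\
\ax{ballot} & $\Diamond_i\beta^i_v$\\
\ax{comp-At$^*$} & $\Diamond_{C_1}\delta_1\land\Diamond_{C_2}\delta_2\to
  \Diamond_{C_1\cup C_2}(\delta_1\land\delta_2)$\\
\multicolumn{2}{|l|}{\textbf{Outcomes and preferences}}\\
\ax{func1} & $\bigvee_{x\in K}(x\land\bigwedge_{y\ne x}\neg y)$\\
\ax{func2} & $\beta_v\land\varphi\to @_v\varphi$\\
\ax{incl} & $\Box_N\varphi\to\nec{i}\varphi$\\
\ax{K($<_i$)} & $\nec{i}(\varphi\to\psi)\to(\nec{i}\varphi\to\nec{i}\psi)$\\
\ax{4($<_i$)} & $\pos{i}\pos{i}\varphi\to\pos{i}\varphi$\\
\ax{antisym$^*$} & $x\land @_u\neg x\land\beta_v\land\pos{i}\beta_u\to
  @_u\nec{i}\neg\beta_v$\\
\ax{total$^*$} & $\beta_v\to\pos{i}\beta_u\lor @_u\pos{i}\beta_v$\\
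\ax{unifPref} & $x\land\pos{i}y\to(x\blacktriangleleft_i y)$\\
\multicolumn{2}{|l|}{\textbf{Duality and rules}}\\
\ax{dual} & $\Diamond_C\varphi\leftrightarrow\neg\Box_C\neg\varphi$
  \ and \ $\pos{i}\varphi\leftrightarrow\neg\nec{i}\neg\varphi$\\
\ax{MP} & from $\varphi$ and $\varphi\to\psi$ infer $\psi$\\
\ax{Nec} & from $\varphi$ infer $\Box_i\varphi$\\
\hline
\end{tabular}
\caption{The system $\Lambda$. In \ax{comp-At$^*$}, $\delta_1$ and
$\delta_2$ are Boolean combinations of controlled atoms, and no agent has
atoms in both.}\label{fig:ax}
\end{figure}

The duality \ax{dual} is tacit in~\cite{THW}, where the modalities are
treated as normal in the sense of~\cite{Chellas}. Otherwise $\Lambda$
differs from \cite[Figure~6]{THW} only in the three starred axioms. There,
\ax{comp-At} asks only that $\delta_1$ and $\delta_2$ share no controlled
atom. The other two read, once their parentheses are closed,
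\begin{center}
\begin{tabular}{ll}
\ax{antisym$'$} & $(\beta_v\land\pos{i}\beta_u)\to @_u\nec{i}\neg\beta_v$,\\
\ax{total$'$} & $(\beta_v\land\pos{i}\beta_u)\lor @_u\pos{i}\beta_v$.
\end{tabular}
\end{center}
None of the three can be kept in this form.

\begin{proposition}
Each of \ax{comp-At}, \ax{antisym$'$} and \ax{total$'$} has an invalid
instance over $N=\{1\}$ and $K=\{a,b\}$.
\end{proposition}
\begin{proof}
Call the two states $v$ and $u$, and let $\out(v)=a$, $\out(u)=b$ and
$a<_1b$. The agent can report $p^1_{a>b}$ and can report $p^1_{b>a}$, but
cannot report both, which refutes \ax{comp-At}. The instance of
\ax{antisym$'$} with both profiles equal to $v$ fails at $v$, since
$\pos{1}\beta_v$ holds there. Both disjuncts of \ax{total$'$} fail at
$u$.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{th:main}
Let $N$ and $K$ be finite and nonempty. Every theorem of $\Lambda$ is
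valid, and every $\Lambda^-$-consistent set of formulae holds at some
state of some model of social choice functions. Hence $\Lambda$ and
$\Lambda^-$ both derive exactly the valid formulae.
\end{theorem}
\begin{proof}[Outline]
Given a maximally consistent set $\Gamma$, we let a state $v$ force
$\varphi$ when $@_v\varphi\in\Gamma$. The two equivalences of the
introduction, together with the preference axioms, show that forcing
obeys the clauses of Definition~\ref{def:truth}. The Appendix contains
the complete argument.
\end{proof}

\begin{remark}
The axioms \ax{antisym$^*$} and \ax{total$^*$} follow propositionally
from their printed versions. So $\Lambda^-$ is a subsystem of the system
of~\cite{THW}, and Theorem~\ref{th:main} includes the completeness
asserted there.
\end{remark}

\section{Applications}\label{sec:applications}

By Theorem~\ref{th:main}, \ax{confl} and \ax{comp-At$^*$} are derivable
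from the other axioms. Two further consequences come from the fact that
the proof treats the order properties of true preferences in one place,
Claim~\ref{cl:pref}.

\begin{proposition}
The axioms and rules of $\Lambda^-$, restricted to formulae without the
operators $\pos{i}$, are sound and complete for that fragment.
\end{proposition}
\begin{proof}
Carry out the proof of Theorem~\ref{th:main} in the fragment, omit
Claim~\ref{cl:pref}, and choose the true preferences arbitrarily.
\end{proof}

\begin{proposition}
The system $\Lambda^-$ without \ax{antisym$^*$} is sound and complete for
the models in which true preferences are total preorders on $K$, while
reports remain linear orders.
\end{proposition}
\begin{proof}
The soundness proof uses antisymmetry of $<_i$ only to validate
\ax{antisym$^*$}. The completeness proof uses that axiom only to make
$<_i$ antisymmetric.
\end{proof}

In particular, for $|K|\ge2$ the antisymmetry axiom could not simply have
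been deleted: \ax{antisym$^*$} fails when $\out$ is not constant and an
agent is indifferent between all outcomes.

\section{Discussion and perspectives}\label{sec:discussion}

We have proved soundness and completeness for the amended logic by
working on its intended states from the outset. These states are known in
advance and each has a name. A diamond is therefore determined by its
action on names, and for the coalition diamonds the axioms compute that
action outright. All that a consistent set has to supply is an outcome
function and the true preferences.

Finiteness of $N$ and $K$, which is part of the setting of~\cite{THW},
lets us write the ballots and their disjunction as formulae. A logic for
infinite electorates would call for a different argument.

\section*{Proof of Theorem~\ref{th:main}}

\paragraph{Soundness.}
The rules preserve validity. The relations $\sim_C$ are equivalences,
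$\sim_\emptyset$ is equality, $\sim_N$ is universal, and
${\sim_{C_1}}\circ{\sim_{C_2}}={\sim_{C_1\cup C_2}}$. This gives the
axioms from \ax{K(i)} to \ax{empty}, and \ax{incl}. Each agent can report
any linear order and cannot alter another agent's report, which gives
\ax{ballot} and \ax{exclu}. For \ax{comp-At$^*$}, take witnesses for the
two diamonds; let the agents occurring in $\delta_1$ report as in the
first, and all others as in the second. Transitivity, antisymmetry and
totality of $<_i$ give \ax{4($<_i$)}, \ax{antisym$^*$} and
\ax{total$^*$}. Axiom \ax{unifPref} holds because states are compared
through their outcomes, and \ax{func2} because $\beta_v$ holds only at
$v$. The remaining axioms restate the definitions.

\paragraph{Completeness.}
From now on $\vdash$ is derivability in $\Lambda^-$. We write $\dm$ for
any of the diamonds $\Diamond_C$ and $\pos{i}$, and $[m]$ for its box. We
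start with two routine observations.

First, the valuations that satisfy the constraints of control are exactly
those given by states. By propositional logic, a Boolean combination of
controlled atoms is thus derivable if it holds at all states. In
particular $\vdash\bigvee_{u\in S}\beta_u$.

Second, by \ax{empty} and \ax{comp$\cup$}, $\Box_C$ is equivalent to the
string of the $\Box_i$ with $i\in C$, in any order. So it is normal and
satisfies T. The box $\Box_N$ satisfies 4 by \ax{comp$\cup$}. It
satisfies B because repeated use of \ax{B(i)} gives
$\vdash\varphi\to\Box_1\cdots\Box_n\Diamond_n\cdots\Diamond_1\varphi$.
Hence $\Box_N$ is an S5 modality. Moreover
$\vdash\Box_N\varphi\to[m]\varphi$: for $\Box_C$ use
$\vdash\Box_N\varphi\leftrightarrow\Box_N\Box_C\varphi$ and T, and for
$\nec{i}$ use \ax{incl}. So $\nec{i}$ inherits necessitation and is
normal too.

Call $\gamma$ \emph{rigid for} $\dm$ if $\vdash\gamma\to[m]\gamma$ and
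$\vdash\neg\gamma\to[m]\neg\gamma$. By normality, finite conjunctions of
rigid formulae are rigid. For rigid $\gamma$ we have
\begin{equation}\label{eq:rigid}
\vdash\dm(\alpha\land\gamma)\leftrightarrow\dm\alpha\land\gamma .
\end{equation}
From left to right this uses $\vdash\dm\gamma\to\gamma$. From right to
left it uses $\vdash\gamma\to[m]\gamma$ and
$\vdash\dm\alpha\land[m]\gamma\to\dm(\alpha\land\gamma)$. The next two
claims are applications of~\eqref{eq:rigid}.

\begin{claim}\label{cl:erase}
$\vdash\Diamond_C\beta_u\leftrightarrow\bigwedge_{j\notin C}\beta^j_u$.
In particular, $\vdash\Diamond_N\beta_u$.
\end{claim}
\begin{proof}
Let $p=p^j_{x>y}$ with $x\ne y$, and let $i\ne j$. Some ballot of $j$
implies $p$ and another implies $\neg p$, so \ax{ballot} gives
$\vdash\Diamond_jp\land\Diamond_j\neg p$. Then
$\vdash\Box_ip\lor\Box_i\neg p$ by \ax{exclu}, and $p$ is rigid for
$\Diamond_i$ by \ax{T(i)}.

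Now use induction on $C$. The case $C=\emptyset$ is \ax{empty}. For
$i\notin C$, the formula $\gamma=\bigwedge_{j\notin C\cup\{i\}}\beta^j_u$
is rigid for $\Diamond_i$. By \ax{comp$\cup$}, the induction hypothesis,
\eqref{eq:rigid} and \ax{ballot} in turn, the following are provably
equivalent:
\[
\Diamond_{C\cup\{i\}}\beta_u,\qquad
\Diamond_i\Diamond_C\beta_u,\qquad
\Diamond_i(\beta^i_u\land\gamma),\qquad
\Diamond_i\beta^i_u\land\gamma,\qquad
\gamma.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:factor}
$\vdash\dm(\beta_u\land\varphi)\leftrightarrow\dm\beta_u\land @_u\varphi$.
\end{claim}
\begin{proof}
By \ax{func2} and T, $\beta_u\land\varphi$ is provably equivalent to
$\beta_u\land @_u\varphi$. The formula $@_u\varphi$ begins with $\Box_N$,
so by S5 it is rigid for $\Diamond_N$, and hence for $\dm$.
Apply~\eqref{eq:rigid}.
\end{proof}

Apply Claim~\ref{cl:factor} to $\Diamond_N$ and $\neg\varphi$. Its left
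side is then equivalent to $\neg @_u\varphi$, and
$\vdash\Diamond_N\beta_u$, so
\begin{equation}\label{eq:neg}
\vdash\neg @_u\varphi\leftrightarrow @_u\neg\varphi .
\end{equation}
Since $\vdash\bigvee_u\beta_u$, taking the disjunction of
Claim~\ref{cl:factor} over all $u$ gives
\begin{equation}\label{eq:dia}
\vdash\dm\varphi\leftrightarrow
\bigvee_{u\in S}(\dm\beta_u\land @_u\varphi).
\end{equation}

We can now define the model. Extend the given consistent set to a
maximally consistent set $\Gamma$, and for $v\in S$ put
\[
v\Vdash\varphi\quad\text{iff}\quad @_v\varphi\in\Gamma .
\]
We check that $\Vdash$ obeys the clauses of Definition~\ref{def:truth}.

As $\Box_N$ is normal, the formulae forced at $v$ include $\beta_v$ and
all theorems, and are closed under modus ponens. By~\eqref{eq:neg} they
include exactly one of $\varphi$ and $\neg\varphi$. So the Boolean clauses
hold. The clause for controlled atoms holds because $\beta_v$ provably
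implies each controlled literal true at $v$. By \ax{func1}, $v$ forces
exactly one outcome, which we define to be $\out(v)$.

Whichever of $@_u\varphi$ and $\neg @_u\varphi$ belongs to $\Gamma$ also
belongs to it under $\Box_N$, by rigidity, and so is forced at every
state. Thus $v\Vdash @_u\varphi$ iff $u\Vdash\varphi$, and
\eqref{eq:dia} yields
\begin{equation}\label{eq:clause}
v\Vdash\dm\varphi\quad\text{iff}\quad
u\Vdash\varphi\text{ for some $u$ with }v\Vdash\dm\beta_u .
\end{equation}
By Claim~\ref{cl:erase}, $v\Vdash\Diamond_C\beta_u$ iff $v\sim_Cu$. So
\eqref{eq:clause} gives the clause for $\Diamond_C$. It gives the clause
for $\pos{i}$ by the next claim, in which, following~\cite{THW}, we order
the feasible outcomes first.

\begin{claim}\label{cl:pref}
For each $i$ there is ${<_i}\in L(K)$ such that, for all $v,u\in S$,
$v\Vdash\pos{i}\beta_u$ iff $\out(v)<_i\out(u)$.
\end{claim}
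\begin{proof}
Write $v\preceq u$ for $v\Vdash\pos{i}\beta_u$. Suppose $v\preceq u$,
and let $x=\out(v)$ and $y=\out(u)$. By~\eqref{eq:clause},
$v\Vdash x\land\pos{i}y$, so $v\Vdash x\blacktriangleleft_iy$ by
\ax{unifPref}. The disjunction in $x\blacktriangleleft_iy$ is then forced
at every state $u'$, where only the disjunct $w=u'$ can hold. If
$\out(u')=y$, this gives $u'\Vdash\Box_N(x\to\pos{i}\beta_{u'})$, that
is, $v'\preceq u'$ whenever $\out(v')=x$. Hence $\preceq$ depends only on
outcomes, and induces a relation $<_i$ on $\out(S)$. This relation is a
linear order:
\begin{itemize}
\item If $v\preceq u\preceq w$, then $v\Vdash\pos{i}\pos{i}\beta_w$
by~\eqref{eq:clause}, so $v\preceq w$ by \ax{4($<_i$)}.
\item Axiom \ax{total$^*$} at $v$ gives $v\preceq u$ or $u\preceq v$. The
case $u=v$ is reflexivity.
\item If $v\preceq u$ and $x=\out(v)\ne\out(u)$, then \ax{antisym$^*$} at
$v$ gives $u\Vdash\nec{i}\neg\beta_v$, so $u\not\preceq v$.
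\end{itemize}
Extend $<_i$ to $K$ by placing the other outcomes at the bottom, in any
order.
\end{proof}

Let $M=\langle N,K,\out,(<_i)\rangle$. Forcing and truth in $M$ obey the
same recursive clauses, so they coincide. Since
$\vdash\bigvee_v\beta_v$, some $\beta_v$ belongs to $\Gamma$. For every
$\varphi\in\Gamma$, \ax{func2} then gives $@_v\varphi\in\Gamma$, that is,
$M,v\models\varphi$.

Finally, if $\varphi$ is not derivable in $\Lambda^-$, then
$\{\neg\varphi\}$ is consistent and therefore satisfiable. So every valid
formula is derivable in $\Lambda^-$, and hence in $\Lambda$.\qed

\end{document}
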